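# A generalized subgradient method with polynomially many relaxation steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider methods that take a relaxation step along a convex combination of the subgradients found so far, in such a way that each step reduces the Euclidean distance to every minimizer. The function is convex on $\mathbb R^n$ and attains its minimum, and the optimal value is known. Brännlund proved convergence of such methods, and linear convergence under growth conditions. We give a choice of steplengths and weights for which, without any growth or smoothness condition, the iterates converge and one of them is $\varepsilon$-optimal within $O(n^3\log^3(2LR/\varepsilon))$ steps. Here $R$ is the initial distance to the solutions and $L$ is a local bound on the subgradients. A second choice makes the best function value converge linearly, with a ratio depending only on $n$. Both choices satisfy Brännlund's inequalities at every step, but not with uniform margins. The bounds count oracle calls, and auxiliary problems are assumed to be solved exactly.

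*Keywords:* Subgradient optimization; Relaxation methods; Fejér monotonicity; Oracle complexity

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex, with a nonempty set $X^*$ of minimizers and a known optimal value $f^*$. An oracle is called at each iterate $x_i$, and nowhere else. It returns $f(x_i)$ and a subgradient $g_i$, and hence the linearization $l_i(y)=f(x_i)+g_i^{\mathrm T}(y-x_i)$. Brännlund [4] studied the recursion

$$x_{k+1}=x_k-\gamma_k\frac{f(x_k)-f^*}{\|d_k\|^2}\,d_k,\qquad d_k=\sum_{i=1}^k\alpha_i^kg_i,\quad \alpha_i^k\ge0,\quad\sum_{i=1}^k\alpha_i^k=1. \tag{1}$$

Put $e_k=f(x_k)-\sum_i\alpha_i^kl_i(x_k)\ge0$. His main result [4, Theorem 2.4] is that the iterates converge to a minimizer if, for fixed positive $\delta$ and $\xi$,

$$\delta\le\gamma_k\le2-\delta,\qquad e_k\le(1-\xi)(1-\tfrac12\gamma_k)(f(x_k)-f^*). \tag{2}$$

We allow the margins $\delta$ and $\xi$ to depend on $k$, and call (1) a *relaxation step* if

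$$0<\gamma_k<2,\qquad e_k<(1-\tfrac12\gamma_k)(f(x_k)-f^*). \tag{3}$$

By inequality (5) of [4], such a step strictly decreases the distance to every point of $X^*$.

Let $x^*$ be the minimizer nearest to $x_1$, let $R=\|x_1-x^*\|>0$, and let $L$ bound the norms of the subgradients on the ball of radius $R$ about $x^*$. The published bounds known to us on the number of relaxation steps needed for accuracy $\varepsilon$ are of three kinds.

*Case 1.* For general $f$, the bound $(LR/\varepsilon)^2$ holds for Polyak's step [18], for the Camerini–Fratta–Maffioli modification [5], and for projection onto several or all of the cuts; see [9,15].

*Case 2.* Projection onto all the cuts generates a self-contracted sequence. The length bound of [7] therefore gives $O(LR/\varepsilon)$ steps, with a constant depending on $n$.

*Case 3.* Smoothness or growth assumptions give faster rates [4,13,21]. The bounds then contain a power of a condition number or of $1/\varepsilon$.

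We show that the weights and steplengths can be chosen so that the number of relaxation steps is polynomial in $n$ and $\log(LR/\varepsilon)$, for every $f$ as above. We also show that the growth assumptions in [4, Theorems 2.5 and 2.6] are not needed for linear convergence of the best function value. Neither rule uses $L$, $R$ or $\varepsilon$.

Section 2 gives the lemmas, the polynomial bound (Theorem 2.6) and the linear rate (Theorem 2.8). Section 3 relates the two rules to projection and cutting plane methods, and Section 4 discusses their limitations.

We write $U$ for the closed unit ball and $\|\cdot\|_F$ for the Frobenius norm. A *body* is a closed convex set with nonempty interior, possibly unbounded. All methods stop if they meet a minimizer.

## 2. Convergence

For $\lambda>f^*$ let

$$C(\lambda)=\{y:\ l_i(y)\le\lambda\text{ for all linearizations obtained so far}\}.$$

This is a body containing $\{f\le\lambda\}$, and it shrinks as the method proceeds. The first lemma lets us describe steps geometrically.

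**Lemma 2.1.** *Let $\lambda>f^*$ and $f(x_k)>f^*$, and form $C(\lambda)$ from $l_1,\dots,l_k$. Suppose that $x_{k+1}\ne x_k$ and $\|x_{k+1}-y\|\le\|x_k-y\|$ for all $y\in C(\lambda)$. Then the step from $x_k$ to $x_{k+1}$ is a relaxation step.*

**Proof.** With $s=x_k-x_{k+1}$, the assumption says that $s^{\mathrm T}(y-x_k)+\frac12\|s\|^2\le0$ on $C(\lambda)$. By the affine form of Farkas' lemma there are $u_i\ge0$ with

$$s=\sum_iu_ig_i,\qquad \tfrac12\|s\|^2\le\sum_iu_i(l_i(x_k)-\lambda).$$

Put $h=\sum_iu_i>0$, $\alpha_i^k=u_i/h$ and $\gamma_k=\|s\|^2/(h(f(x_k)-f^*))$. Then (1) holds. Since $\lambda>f^*$, the displayed inequality gives

$$\tfrac12\gamma_k(f(x_k)-f^*)<f(x_k)-f^*-e_k.$$

As $e_k\ge0$, this implies (3). □

A query on the way to a point $w$ either lowers $f$ or cuts off $w$. Precisely, let $l$ be the linearization at $x'=x+t(w-x)$, where $0<t\le1$. Since $f(x')=(1-t)l(x)+t\,l(w)$ and $l(x)\le f(x)$,

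$$f(x')-\lambda>(1-t)(f(x)-\lambda)\quad\Longrightarrow\quad l(w)>\lambda. \tag{4}$$

We next define a central point of a body towards which a relaxation step can be taken. For an ellipsoid $E=z+BU$ with $B$ nonsingular, put

$$\nu_x(E)=\bigl(\|z-x\|^2+\|B\|_F^2\bigr)^{1/2},\qquad \psi_x(E)=\log|\det B|-2n\log\nu_x(E).$$

For a body $C$ and $x\notin C$, let

$$\Phi(x,C)=\sup\{\psi_x(E):E\subset C\}.$$

The center of a maximizing ellipsoid is called a *center of $C$ seen from $x$*. Shrinking $C$ cannot increase $\Phi(x,C)$.

**Lemma 2.2.** *Let $C$ be a body and $D=\operatorname{dist}(x,C)>0$.*

(a) *The supremum is attained, and $\Phi(x,C)\le-n\log(\sqrt n\,D)$. If $C\supset p+aU$ with $a>0$ and $\|p-x\|\le b$, then $\Phi(x,C)\ge n\log\bigl(a/(2\sqrt n\,b^2)\bigr)$.*

(b) *A center $z$ satisfies $(z-x)^{\mathrm T}(y-x)\ge\frac12\|z-x\|^2$ for all $y\in C$. Moreover, $D\le\|z-x\|\le2D$.*

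(c) *If $\|x'-x\|\le tD$ with $t\le\frac15$, then $|\Phi(x',C)-\Phi(x,C)|\le\frac52nt$.*

**Proof.** Take $x=0$.

(a) The arithmetic–geometric mean inequality gives $|\det B|\le(\nu_0(E)/\sqrt n)^n$, so $\psi_0(E)\le-n\log(\sqrt n\,\nu_0(E))$. Also $\nu_0(E)\ge D$. This proves the upper bound and shows that the feasible pairs $(z,B)$ with $\psi_0$ at least a given number form a compact set. For the lower bound take $E=p+(a/\sqrt n)U$ and note that $a<b$.

(b) Let $E$ be a maximizer. The ellipsoid $(1-t)E+ty$ lies in $C$ for $0\le t<1$. The derivative of its $\psi_0$-value at $t=0$ is $n(1-2z^{\mathrm T}y/\nu_0(E)^2)$, which must be nonpositive. Hence $z^{\mathrm T}y\ge\frac12\|z\|^2$. Taking $y$ nearest to $0$ gives $\|z\|\le2D$, and $z\in C$ gives $\|z\|\ge D$.

(c) For every $E\subset C$, the ratio $\nu_{x'}(E)/\nu_0(E)$ lies in $[1-t,1+t]$. Finally, $-2n\log(1-t)\le\frac52nt$. □

The next lemma adapts the volume inequality of the method of inscribed ellipsoids. The stretched ellipsoid in its proof comes from that work [14,20].

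**Lemma 2.3.** *Let $C$ be a body, $x\notin C$, and let $\tilde E\subset C$ be an ellipsoid with $\psi_x(\tilde E)\ge\Phi(x,C)-\frac1{100}$. If a body $C'\subset C$ does not contain the center of $\tilde E$, then $\Phi(x,C')\le\Phi(x,C)-\frac1{100}$.*

**Proof.** Take $x=0$ and let $E=z+BU$ be a maximizer for $C$. Any ellipsoid $E'\subset C$ can be written as $z+B(c+TU)$, where $T$ is symmetric with eigenvalues $t_i>0$. Put

$$z'=z+Bc,\qquad B'=BT,\qquad r=\frac{\nu_0(E')}{\nu_0(E)},\qquad \beta=\psi_0(E)-\psi_0(E').$$

We show that $\beta\le\frac1{100}$ implies $\|c\|<0.35$ and $t_i>0.7$ for all $i$. Any two ellipsoids with $\beta\le\frac1{100}$ then contain each other's centers. Hence none of them lies in $C'$, which proves the lemma.

The ellipsoid with parameters $(1-\theta)(z,B)+\theta(z',B')$ lies in $C$ for $\theta\in[0,1]$. Its $\nu_0$-value is at most $(1+\theta(r-1))\nu_0(E)$. Optimality of $E$, with $\theta\downarrow0$, gives $\sum_i(t_i-1)\le2n(r-1)$. With $\sigma_i=t_i/r^2$ it follows that

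$$\beta=-\sum_i\log\sigma_i\ \ge\ \sum_i(\sigma_i-1-\log\sigma_i)+n(1-1/r)^2. \tag{5}$$

All terms on the right are nonnegative. So $\beta\le\frac1{100}$ forces $\frac{10}{11}\le r\le\frac{10}9$ and $0.86<\sigma_i<1.15$. Therefore $0.7<t_i<1.42$.

If a halfspace $\{y:u^{\mathrm T}y\le h\}$ contains both $U$ and $c+TU$, then $h\ge\|u\|$ and $h-u^{\mathrm T}c\ge\|Tu\|$. Thus $h-\frac12u^{\mathrm T}c\ge0$ and

$$(h-\tfrac12u^{\mathrm T}c)^2=h(h-u^{\mathrm T}c)+\tfrac14(u^{\mathrm T}c)^2\ge u^{\mathrm T}(T+\tfrac14cc^{\mathrm T})u.$$

Consequently $C$ contains $E''=z+B\bigl(\frac12c+(T+\frac14cc^{\mathrm T})^{1/2}U\bigr)$. By the parallelogram law,

$$\nu_0(E'')^2=\tfrac12(\|z\|^2+\|z'\|^2)+\operatorname{tr}(B'B^{\mathrm T})\le\tfrac12(1+r^2)\,\nu_0(E)^2.$$

Now use $\psi_0(E'')\le\psi_0(E)$, the identity $\log\det T=2n\log r-\beta$, and (5):

$$\log\bigl(1+\tfrac14c^{\mathrm T}T^{-1}c\bigr)\le\beta+2n\log\frac{1+r^2}{2r}\le\beta+\frac{n(r-1)^2}{r}\le(1+r)\beta\le\frac{19}{900}.$$

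Hence $\|c\|^2\le4\cdot1.42\cdot0.0214<0.35^2$. □

After an unsuccessful step from $x$ to $x'$, a relaxation method cannot return to $x$. It can, however, move to a nearly central ray starting at $x$. This is the key to the polynomial bound.

**Lemma 2.4.** *Let $C$ be a body, and suppose that $0<h=\|x'-x\|\le\operatorname{dist}(x,C)/(800n)$. Let $z$ be a center of $C$ seen from $x$, and let $u$ be the projection of $x'-x$ onto the closed convex cone generated by $C-x$. Put*

$$x''=x+u+200nh\,\frac{z-x}{\|z-x\|}.$$

(a) *We have $\|x''-x\|\le400nh$, and $\|x''-y\|<\|x'-y\|$ for all $y\in C$.*

(b) *We have $x''=x+t(\zeta-x)$, where $0<t\le1$ and $\zeta$ is the center of an ellipsoid $\tilde E\subset C$ with $\psi_x(\tilde E)\ge\Phi(x,C)-\frac1{100}$.*

**Proof.** Take $x=0$, and put $D=\operatorname{dist}(0,C)$ and $\theta=200nh/\|z\|\le\frac14$. Since $u$ is a projection onto a cone containing $C$, we have $\|u\|\le h$ and $(u-x')^{\mathrm T}y\ge0$ for $y\in C$.

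(a) First, $\|x''\|\le2\theta\|z\|=400nh$. For $y\in C$, Lemma 2.2(b) then gives

$$\|x'-y\|^2-\|x''-y\|^2=2(u-x'+\theta z)^{\mathrm T}y+h^2-\|x''\|^2\ge(\theta-4\theta^2)\|z\|^2+h^2>0.$$

(b) Let $w=u/\theta$, so that $\|w\|\le\|z\|/(200n)$. Write $w=\lim s_jy_j$ with $s_j\ge0$ and $y_j\in C$. Since $\|y_j\|\ge D$, we may assume that $s_j\to s\le\|w\|/D\le1$. For $y\in C$, the points $(y+s_jy_j)/(1+s_j)$ belong to $C$, and so does their limit $(y+w)/(1+s)$.

Let $E$ be a maximizing ellipsoid centered at $z$. Then $\tilde E=(E+w)/(1+s)$ lies in $C$, and

$$\psi_0(\tilde E)\ge\psi_0(E)+n\log(1+s)-2n\log\Bigl(1+\frac1{200n}\Bigr)\ge\Phi(0,C)-\frac1{100}.$$

Its center $\zeta$ satisfies $x''=\theta(z+w)=\theta(1+s)\zeta$, and $\theta(1+s)\le1$. □

We can now state the basic procedure. Fix an integer $N\ge1$ and put $\tau=1/(3200nN)$. The procedure is recursive, and $\lambda_0>f^*$ always denotes the level of the *outermost* call. All calls extend one common sequence of iterates and share all linearizations.

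**Procedure** $\mathrm{Descent}(\lambda,\eta)$, where $\eta>0$.

*Step 0.* Let $x$ be the latest iterate. If $f(x)\le\lambda+\eta$, return.

*Step 1.* Let $z$ be a center of $C(\lambda)$ seen from $x$. Take $x'=x+\tau(z-x)$ as the next iterate. If $f(x')-\lambda\le(1-\tau)(f(x)-\lambda)$, go to Step 0.

*Step 2.* Take as the next iterate the point $x''$ of Lemma 2.4, applied to $x$, $x'$ and $C(\lambda_0)$.

*Step 3.* Call $\mathrm{Descent}(f(x)+\eta/N,\ \eta/N)$, and then go to Step 0.

A *pass* begins each time Step 1 is entered, and $x$ is its *base*. As in bundle methods, the pass is *serious* if it ends in Step 1, and *null* otherwise.

Nested calls have higher levels, so $C(\lambda_0)\subset C(\lambda)$. Let $D=\operatorname{dist}(x,C(\lambda))>0$ at the start of a pass. Lemmas 2.2(b) and 2.4(a) give

$$\|x'-x\|\le2\tau D=\frac{D}{1600nN},\qquad\|x''-x\|\le\frac D{4N}. \tag{6}$$

The first inequality shows that Lemma 2.4 is applicable. By Lemma 2.2(b), Step 1 decreases the distance to every point of $C(\lambda)$. Step 2 does the same for $C(\lambda_0)$. Thus, *for every $N$, all steps are relaxation steps*. In particular the iterates stay in $x^*+RU$, and $\|g_i\|\le L$ for all $i$.

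**Proposition 2.5.** *Let $\kappa=LR/\eta_0\ge1$ and $N\ge1400n(2+\log\kappa)$. Then the outermost call $\mathrm{Descent}(f^*+\eta_0,\eta_0)$, started after any finite sequence of relaxation steps from $x_1$, returns within $3N^3$ steps.*

**Proof.** We first bound the work of a single call, and then the number of calls.

*A single call.* Say that a call $\mathrm{Descent}(\lambda,\eta)$ has *data* $(p,\rho)$ if it starts within distance $\rho$ of $p$, and

$$f(p)\le\lambda-\eta,\qquad L\rho\le\kappa\eta.$$

The outermost call has data $(x^*,R)$. We claim that a call with data $(p,\rho)$ has the following properties.

(i) It returns after fewer than $N$ null passes and at most $1+(2+\log\kappa)/\tau$ serious passes.

(ii) It returns at a point within $2\rho$ of $p$.

(iii) All its iterates, including those of nested calls, lie within $3\rho$ of $p$.

We use induction on the least integer $j\ge0$ with $L\rho\le2^j\eta$. If $j=0$, the starting value is at most $f(p)+L\rho\le\lambda$, and the call returns at once.

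Let $j>0$. Consider a pass with base $x$, preceded in this call by $S$ serious and $J$ null passes. We show, pass by pass, that $J<N$ and

$$\|x-p\|\le\Bigl(1+\frac1{2N}\Bigr)^J\rho,\qquad f(x)-\lambda\le(1-\tau)^S\Bigl(1+\frac2N\Bigr)^J\kappa\eta. \tag{7}$$

This is true for the first pass. Assume it up to the present one. Since $p\in C(\lambda)$ and $f(x)-\lambda>\eta$, we obtain

$$D\le\|x-p\|\le2\rho,\qquad \tau S<2+\log\kappa. \tag{8}$$

A serious pass preserves (7). In a null pass, (6) and (8) show that the nested call has data $(x,D/(4N))$, and that its ratio $L\rho/\eta$ is at most half the present one. By induction it returns within $D/(2N)$ of $x$, with a value at most $f(x)+2\eta/N$. So (7) is preserved again. In both cases,

$$\text{all iterates made during the pass lie within } D/N \text{ of } x. \tag{9}$$

To bound $J$, follow the potential $\Phi(x,C(\lambda))$, where $x$ is the current base. At the first pass $D>\eta/L$. At all times $C(\lambda)\supset p+(\eta/L)U$, because $l_i(p)\le\lambda-\eta$ and $\|g_i\|\le L$. By Lemma 2.2(a) and (8), the potential is therefore never more than $n\log(8\kappa^2)$ below its initial value.

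A serious pass raises the potential by at most $5n\tau$, by (6) and Lemma 2.2(c). In a null pass, (4) shows that the linearization at $x'$ removes $z$ from $C(\lambda)$. By Lemma 2.3 this lowers the potential by at least $\frac1{100}$. The subsequent change of base raises it by at most $5n/(4N)\le\frac1{200}$. Hence

$$\frac J{200}\le n\log(8\kappa^2)+5n\tau S\le n(13+7\log\kappa)\le\frac N{200}-n. \tag{10}$$

Thus $J+1<N$, and the argument continues to the next pass. Properties (i)–(iii) follow from (7)–(10).

*The number of calls.* Say that a nested call, at any depth, is *active* if it makes at least one pass. An active call is preceded by a Step 2 with $f(x'')>f(x)>\lambda_0$. By (4) and Lemma 2.4(b), the linearization at $x''$ removes $\zeta$ from $C(\lambda_0)$. By Lemma 2.3 it lowers $\Phi(x,C(\lambda_0))$ by at least $\frac1{100}$.

Let $b$ be the base of the current pass of the outermost call. By (9), and since $C(\lambda_0)$ only shrinks,

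$$\|x-b\|\le\operatorname{dist}(b,C(\lambda_0))/N.$$

Apply Lemma 2.2(c) before and after the new linearization. It follows that the outermost potential $\Phi(b,C(\lambda_0))$ falls by at least $\frac1{100}-5n/N\ge\frac1{200}$.

These decreases come from iterates of Step 2, so none of them was counted in (10). For the outermost call, (10) therefore holds at all times with $J$ replaced by $J$ plus the number of active calls started so far. Including the outermost call, at most $N$ calls make any steps. By (i), the number of steps made directly by each is at most

$$2N+1+3200nN(2+\log\kappa)\le2N+1+\tfrac{16}7N^2\le3N^2.\qquad\square$$

Doubling $N$ removes the need to know $L$, $R$ or the accuracy. Put $\Delta_1=f(x_1)-f^*$, and note that $\Delta_1\le LR$.

**Rule A.** For $N=2,4,8,\dots$, put $\eta_0=\frac12\Delta_1\exp(-N/(2800n))$ and run $\mathrm{Descent}(f^*+\eta_0,\eta_0)$ from the latest iterate. Break the run off if it has not returned after $3N^3$ steps.

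**Theorem 2.6.** *Let $f$ be convex on $\mathbb R^n$, with $X^*\neq\emptyset$ and $f^*$ known. Every step of Rule A has the form* (1) *and satisfies* (3)*. The iterates reach or converge to a point of $X^*$. For every $\varepsilon\in(0,LR]$, an iterate with $f(x_k)-f^*\le\varepsilon$ occurs within*

$$4\bigl[\,5600\,n\,(2+\log(2LR/\varepsilon))\,\bigr]^3$$

*steps.*

**Proof.** The first assertion was proved after (6). For the bound we may assume $\varepsilon<\Delta_1$. Put $\Lambda=2+\log(2LR/\varepsilon)$ and consider the first run with $N\ge2800n\Lambda$. Then $N<5600n\Lambda$, and $\kappa=LR/\eta_0\ge1$ satisfies

$$1400n(2+\log\kappa)=1400n\bigl(2+\log(2LR/\Delta_1)\bigr)+\tfrac12N\le N.$$

By Proposition 2.5 this run returns, at a point where $f-f^*\le2\eta_0\le LRe^{-\Lambda}\le\varepsilon$. This run and the earlier ones take at most $3N^3(1+\frac18+\frac1{64}+\cdots)\le4N^3$ steps.

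If the sequence is infinite, it is bounded and has a subsequence along which $f\to f^*$. It therefore has an accumulation point in $X^*$. The distance to that point decreases, so the whole sequence converges to it. □

The exponent of the logarithm can be reduced to one, at the price of a much worse dependence on $n$. For this we need central points that move little. The recursion over coordinate slices below follows an idea used for chasing nested convex bodies [2]. Here the points must also lie deep inside the sets.

**Lemma 2.7.** *Put $\Gamma_0=0$ and $\Gamma_n=4n(\Gamma_{n-1}+\sqrt n)$. Let $Q_1\supset Q_2\supset\cdots$ be nonempty compact convex subsets of an axis-parallel cube of side $a$ in $\mathbb R^n$. One can choose $z_j$, knowing only $Q_1,\dots,Q_j$, so that*

$$z_j+12^{-n}(Q_j-Q_j)\subset Q_j,\qquad\sum_j\|z_{j+1}-z_j\|\le\Gamma_na.$$

**Proof.** The case $n=0$ is trivial. For $n\ge1$ we work in epochs. At the start of an epoch, choose a coordinate in which the current set has its largest width $w$. If $w=0$, the set is a point, which we choose from then on. Otherwise let $H$ be the coordinate hyperplane bisecting this width. Apply the rule for dimension $n-1$ to the sets $Q_j\cap H$, as long as $Q_j$ extends at least $w/4$ on both sides of $H$. When this fails, start a new epoch.

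A completed epoch reduces the sum of the coordinate widths by at least $w/4$. Hence the values of $w$ over all epochs, including an unfinished last one, sum to at most $4na$. The movement within an epoch is at most $\Gamma_{n-1}w$, and the move to the next epoch is at most $\sqrt n\,w$. This proves the second assertion.

For the first, write $Q=Q_j$, $Q'=Q\cap H$ and $z=z_j$. Join a lowest and a highest point of $Q$ in the chosen coordinate by a segment. Let $v$ be its difference vector and $m$ its point in $H$. Then $m+tv\in Q$ for $|t|\le\frac14$.

Each $y\in Q$ lies in $H+tv$ for some $|t|\le\frac34$. The point $y'=\frac14y+\frac34(m-\frac t3v)$ then belongs to $Q'$. Thus for $y_1,y_2\in Q$,

$$y_1-y_2=4(y_1'-y_2')+\sigma v,\qquad|\sigma|\le1.$$

With $\mu=12^{-n}$ we get

$$z+\mu(y_1-y_2)=(1-4\mu)\Bigl[z+\frac{4\mu}{1-4\mu}\bigl((z-m)+(y_1'-y_2')\bigr)\Bigr]+4\mu\Bigl(m+\frac\sigma4v\Bigr).$$

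Since $8\mu/(1-4\mu)\le12^{-(n-1)}$, the point in square brackets lies in $Q'$ by induction. The right-hand side therefore lies in $Q$. □

**Rule B.** Put $\Gamma=12(\Gamma_n+1)$ and, for this rule, $\tau=1/(4\Gamma)$. Keep a base $b$, initially $x_1$, and write $\lambda=\frac12(f(b)+f^*)$ and $C=C(\lambda)$.

The steps are grouped in phases. At the start of a phase, set $r=\operatorname{dist}(b,C)$ and restart the selection of Lemma 2.7. A new phase starts whenever the base has changed or $\operatorname{dist}(b,C)>2r$.

In each step, let $z$ be the point selected in $Q=C\cap(b+3rU)$, and put $v=b+\tau(z-b)$. Let $x_{k+1}$ be the projection of $x_k$ onto the closed convex hull of $\{v\}\cup C$. If

$$f(x_{k+1})-\lambda\le(1-\tau)(f(b)-\lambda),$$

the step is *serious* and $x_{k+1}$ becomes the base. Otherwise the step is *null*.

**Theorem 2.8.** *There are constants $K_n$, with $\log K_n=O(n^2\log(n+1))$, such that the following holds under the assumptions of Theorem 2.6. Every step of Rule B has the form* (1) *and satisfies* (3)*, the iterates reach or converge to a point of $X^*$, and*

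$$\min_{i\le k}f(x_i)-f^*\le4LR\,e^{-(k-1)/K_n}.$$

**Proof.** Every linearization is at most $\lambda+(1-\tau)(f(b)-\lambda)$ on the hull of $\{v\}\cup C$. The point $x_k$ is either the base or the result of a null step, so $l_k(x_k)$ exceeds this number. Hence $x_{k+1}\ne x_k$. The hull contains $C$, so Lemma 2.1 applies.

*Position of the new iterate.* Successive phases with the same base more than double $r$. Since the last change of base, the selected points, preceded by $b$, have therefore travelled at most $2(6\Gamma_n+6)r=\Gamma r$. The projection does not increase the distance to the current $v$. Consequently

$$\|x_{k+1}-v\|\le\tau\Gamma r=r/4.$$

Also $\|v-b\|\le3\tau r\le r/4$. It follows that $\|x_{k+1}-b\|\le r/2$ and $\operatorname{dist}(v,C)\ge r/2$.

Take $b=0$, and write $x_{k+1}=\lim\,[(1-s_j)\tau z+s_jy_j]$ with $y_j\in C$, $s_j\in[0,1]$ and $s_j\to s$. The preceding estimates give $s\le\frac12$. Put

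$$t=(1-s)\tau+s\in[\tau,1],\qquad\zeta=x_{k+1}/t.$$

For $w\in12^{-n}(Q-Q)$ we have $z+w\in C$. Taking convex combinations with $y_j$ and passing to the limit gives $\zeta+((1-s)\tau/t)\,w\in C$. Thus $C$ contains

$$Z=\zeta+\tfrac12\tau\,12^{-n}(Q-Q).$$

This set is symmetric about $\zeta$. Since $\|\zeta\|\le2\Gamma r$, it lies within $3\Gamma r$ of $b$.

*The potential.* Let $V=\int_C\|y-b\|^{-2n}\,dy$. For $\rho\ge r$, contract $C\cap(b+\rho U)$ by the factor $r/(3\rho)$ towards the point of $C$ nearest to $b$. The image lies in $Q$, because that point is within $2r$ of $b$. Hence

$$V=\int_r^\infty2n\rho^{-2n-1}\operatorname{vol}\bigl(C\cap(b+\rho U)\bigr)\,d\rho\le2\cdot3^nr^{-2n}\operatorname{vol}Q.$$

In a null step, (4) shows that $\zeta$ is cut off, and with it at least half of $Z$. So $V$ is multiplied by at most $1-c$, where

$$c=\frac14\Bigl(\frac{\tau\,12^{-n}}{54\,\Gamma^2}\Bigr)^n.$$

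In a serious step, $C$ shrinks and the base moves by at most half its distance to $C$. So $V$ is multiplied by at most $4^n$, while $f(b)-f^*$ is multiplied by at most $1-\tau/2$.

*Counting.* Suppose that $\Delta=f(b)-f^*>0$ after $S$ serious and $J$ null steps, and put $\Lambda=\log(4LR/\Delta)$. Then $S\le2\Lambda/\tau$.

Initially $\operatorname{dist}(b,C)\ge\Delta_1/(2L)$, so $V\le(2L/\Delta_1)^n\operatorname{vol}U$. The current $C$ contains $x^*+(\Delta/(2L))U$, so now $V\ge(\Delta/(2L))^n(2R)^{-2n}\operatorname{vol}U$. Therefore $cJ\le2n\Lambda+nS\log4$, and

$$S+J\le K_n\Lambda,\qquad K_n=\frac2\tau+\frac nc\Bigl(2+\frac3\tau\Bigr).$$

This is the asserted rate. The estimate of $K_n$ follows from $\log\Gamma=O(n\log(n+1))$. Convergence of the iterates follows as in Theorem 2.6. □

The distance to $X^*$ never increases. Under a growth condition, a bound at the best iterate therefore carries over to all later iterates.

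**Corollary 2.9.** *Suppose in addition that $f(x)-f^*\ge m\operatorname{dist}(x,X^*)^q$ on $x^*+RU$, where $m>0$ and $q\ge1$. Then Rule B gives, for every $k$,*

$$\operatorname{dist}(x_k,X^*)\le(4LR/m)^{1/q}\,e^{-(k-1)/(qK_n)}.$$

*If $q=1$ and $0<\theta<1$, Rule A gives $\operatorname{dist}(x_k,X^*)\le\theta R$ for all $k$ beyond $O\bigl(n^3\log^3(2L/(m\theta))\bigr)$.*

**Proof.** Apply the growth condition at the best iterate. For Rule A, take $\varepsilon=m\theta R$ in Theorem 2.6. □

For $q=1$, the bound obtained from [4, Theorem 2.5] is of order $(L/m)^2\log(1/\theta)$. With Rule A, the condition number $L/m$ enters only through its logarithm.

## 3. Connections to other methods

### 3.1. Projection methods

The classical zigzag shows that Polyak's step gains nothing from low dimension. For small $\varphi>0$, take

$$f(x)=\max\{0,\ x^{(1)}\sin\varphi+|x^{(2)}|\cos\varphi\},\qquad x_1=R(\cos\varphi,\sin\varphi).$$

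With $d_k=g_k$ and $\gamma_k=1$ one gets $f(x_k)=R\sin2\varphi\,(\cos2\varphi)^{k-1}$. For $\varepsilon=f(x_1)/2$, the number of steps is of order $(LR/\varepsilon)^2$.

Likewise, the relaxation method for linear inequalities [1,17] is not polynomial [12]. For a consistent system with normalized rows, let $f$ be the largest violation, so that $f^*=0$ and $L=1$. Theorem 2.6 then reaches violation $\varepsilon\le R$ in $O(n^3\log^3(2R/\varepsilon))$ steps. Each step is a relaxed projection onto a convex combination of the inequalities already met.

The optimal relaxation method of [4, Theorem 3.6], which goes back to [18], aims at the nearest point satisfying all the cuts. This maximizes the guaranteed progress of a single step. Rule A instead takes a short step towards the $z$-part of a solution of

$$\max_{z,\ B\succeq0}\ \frac{(\det B)^{1/n}}{\|z-x\|^2+\|B\|_F^2}\qquad\text{s.t.}\quad l_i(z)+\|Bg_i\|\le\lambda,\quad i=1,\dots,k.$$

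This is a concave–convex fractional program, which Schaible's transformation [19] converts to a convex program. The projection in Lemma 2.4 is a quadratic program. The weights $\alpha_i^k$ are recovered from the multipliers in Lemma 2.1.

### 3.2. Cutting plane and level methods

Polynomial bounds are classical when the oracle may be called anywhere. The method of inscribed ellipsoids [20], for instance, needs $O(n\log(LR/\varepsilon))$ calls. Relaxation and perceptron methods for feasibility problems have also been made polynomial by rescaling the space [6,11]. These methods do not guarantee that successive query points approach every solution in the original norm. Our bounds do not improve on theirs. What is new is that a polynomial bound is attained within (1) and (3), where no step can be taken back.

Observation (4) is closely related to in-out separation [3] and to the averaging used in accelerated level methods [8,16]. The latter are optimal in high dimension, but their bound for general nonsmooth functions is of order $(LR/\varepsilon)^2$. That order cannot be improved when $n\ge(LR/\varepsilon)^2$; see [10]. Some dependence on $n$ in Theorems 2.6 and 2.8 is therefore necessary.

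## 4. Some additional comments

For fixed $n$, the linear order in Theorem 2.8 is the best possible for relaxation steps. Given $k$, let $f(x)=\max\{0,e^x-e^{-2k}\}$ on $\mathbb R$ and $x_1=0$, so that $L=1$ and $R=2k$. The iterates decrease, so $d_i\ge g_i$, and each step is shorter than $2f(x_i)/g_i<2$. Hence $f(x_i)\ge e^{-2k}$ for all $i\le k$. The same example works in $\mathbb R^n$ as a function of the first coordinate.

The estimates of $f$ concern the best iterate, and individual steps may increase $f$. The constants are large, and we make no claim of practical efficiency. We have not analyzed inexact solution of the auxiliary problems.

We do not know whether a polynomial bound is possible with the fixed margins in (2). Nor do we know whether Theorem 2.8 holds, for some rule, with $K_n$ polynomial in $n$.
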